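# How Many Weights Can Cooperating Unicycles Train Through a High-Gain Observer? A Sharp Answer Near Steady Turns

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Stegagno, Yuan and Zeng let $n$ unicycles train a common Gaussian radial basis function (RBF) network, using velocities from a high-gain observer with parameter $\delta$. We ask how many weights this loop can train. We consider distinct steady turns about the observer's origin, perturbed by a small nondegenerate ripple of common frequency $\Omega$. The network is generic or a large lattice, the leakage is zero or a suitable power of the ripple amplitude, and the two inertia coefficients differ. For small $\delta$, and then sufficiently small ripple, the number of weight directions that can be trained stably is
$$\frac{2n}{\Omega}\sqrt{\frac{K_u\,l_2}{l_1M_{\max}\,\delta}}+O(n),$$
where $K_u$ is the velocity gain, $l_1,l_2$ are the observer gains and $M_{\max}$ is the larger inertia coefficient. Beyond this number, apart from some sizes in one window of width $O(n)$ that we leave open, the trained steady state exists but is slowly unstable, even under persistent excitation. A third-order regressor filter removes the limit in the same regime. Finally, for one vehicle on a slightly eccentric ellipse, where the ripple is degenerate, we exhibit a learning error and an instability rate that do not vanish as $\delta\to0$.

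## 1 Introduction

Wheeled robots often know their pose better than their velocity or their friction. The scheme of [1] addresses both gaps. An observer differentiates the pose, an RBF network learns the unknown forces as a function of velocity, and a consensus term shares the weights among the vehicles.

That design rests on deterministic learning [2] and cooperative persistent excitation (PE) [3]. Its analysis treats the observer error as zero, so nothing in it limits the size of the network. Separation results such as [4] account for the observer, but they fix the network first and then take the observer sufficiently fast. Recent work weakens the excitation requirement under state feedback [5]. To our knowledge, the relation between the observer gain, the number of vehicles and the number of trainable weights has not been determined.

It is classical that unmodeled lag can destabilize adaptation [6]. The closest result is the criterion of Kokotović, Riedle and Praly [7], for slow adaptation in a linear error model with a prescribed regressor. A related phase condition limits the width of time-indexed B-splines in learning feed-forward control [8]. Neither applies directly here. The regressor depends on the estimated state, the adaptation gain need not be small, and in general no constant weight makes the error vanish. The steady state must therefore be constructed before its stability can be decided.

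Our contributions are the following. All are local, and all take the ripple amplitude small after every other parameter has been fixed.

i) We construct the trained steady state of the full nonlinear loop and prove its uniqueness, under explicit invertibility conditions (Lemma 5).

ii) For nondegenerate ripples we locate its stability threshold up to $O(n)$ weight directions (Theorem 1). The threshold is linear in $n$ and grows only as the square root of the observer gain $1/\delta$. Its leading term does not depend on the graph, the consensus gain, or the centers and width of the neurons.

iii) For the same references, one filtered learning law and one observer work for regular networks of every large size (Theorem 2). Regressor filtering itself is a classical idea [9].

iv) With the controller gains of [1], one vehicle on a slightly eccentric ellipse learns a wrong slope, however fast the observer is. Both the adaptive and the frozen controller are then unstable (Theorem 3). That a small approximation error with a large slope can destabilize a loop is known [10]. Here the observer produces such an error.

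Section 2 sets up the problem, Section 3 proves i)–iii), Section 4 proves iv), and Section 5 concludes.

**Notations.** We write $\mathrm j=\sqrt{-1}$, $\mathbb C_+=\{\operatorname{Re}s\ge0\}$ and $\operatorname{He}Q=(Q+Q^*)/2$. Identity matrices are often omitted. Let $T=2\pi/\Omega$. For a family $f=(f_1,\dots,f_n)$ of $T$-periodic functions, $\langle f\rangle=\frac1{nT}\sum_i\int_0^Tf_i\,dt$ is its *mean*. Products of families are taken vehicle by vehicle. The vehicle index is dropped when one vehicle is discussed.

## 2 Preliminaries and problem statement

### 2.1 Graphs and matrix inertia

The Laplacian $L$ of an undirected connected graph is symmetric and positive semidefinite, and its kernel consists of the constant vectors.

**Lemma 1** ([11]). *If $\Xi$ is Hermitian and $\operatorname{He}(\Xi Q)>0$, then $Q$ has no eigenvalue on the imaginary axis. It has as many eigenvalues with negative real part as $\Xi$ has negative eigenvalues.*

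We obtain $\Xi$ from an elementary test. Let $\mathcal Z$ have $2\times2$ blocks, and suppose that for some signs $\epsilon_1,\epsilon_2$,
$$\epsilon_\ell\operatorname{He}\mathcal Z_{\ell\ell}\ge b_\ell>0,\quad\|\mathcal Z_{12}\|\le t_1,\quad\|\mathcal Z_{21}\|\le t_2,\quad0<t_1t_2<b_1b_2.\tag{1}$$
Then $\Xi=\operatorname{diag}(\epsilon_1t_2,\epsilon_2t_1)$ gives $\operatorname{He}(\Xi\mathcal Z)>0$. Indeed, the quadratic form is at least $t_2b_1|e_1|^2+t_1b_2|e_2|^2-2t_1t_2|e_1||e_2|$.

### 2.2 RBF networks and small oscillations

The regressor $S(u)\in\mathbb R^N$ has entries $\exp(-\|u-\mu\|^2/\sigma^2)$, for $N$ centers $\mu\in\mathbb R^2$.

Let $\psi_1,\psi_2,\dots$ be the orthonormal Fourier basis for the inner product $\langle fg\rangle$. Each $\psi_m$ is supported on one vehicle, where it is a multiple of $1$, $\cos k\Omega t$ or $\sin k\Omega t$. We order the basis by its *level* $k=k(m)$. Levels $0,\dots,k$ together contain $n(2k+1)$ elements.

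Put $\zeta(t)=r(\cos\Omega t,\sin\Omega t)$. A polynomial of degree $k$ in $\zeta$ has no harmonic above $k$. Taylor's formula therefore gives two facts for smooth $f$.

- **(T1)** $r^{-k(m)}\langle\psi_mf(\zeta)\rangle$ converges as $r\to0$.
- **(T2)** If, for a given $r$, the harmonics of $f(\zeta)$ below $k$ vanish, then $f(\zeta)=O(r^k)$, and $f(\zeta)$ differs from its $k$th harmonic by $O(r^{k+1})$. The constants depend only on $k$ and a $C^{k+1}$ bound for $f$.

### 2.3 Vehicle model and problem statement

Each vehicle has pose $(x,y,\theta)$ and velocity $u=(v,\omega)$, with
$$\dot x=v\cos\theta,\quad\dot y=v\sin\theta,\quad\dot\theta=\omega,\quad M\dot u+H(u)=\tau.$$
The matrix $M=\operatorname{diag}(M_1,M_2)>0$ is known, and $H$ is smooth and unknown. For a reference with velocity $u_r$, the body-frame tracking error $\tilde q=(\tilde x,\tilde y,\tilde\theta)$ satisfies
$$\dot{\tilde q}=\varphi(\tilde q,u,u_r)=(v_r\cos\tilde\theta+\omega\tilde y-v,\ \ v_r\sin\tilde\theta-\omega\tilde x,\ \ \omega_r-\omega).$$
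With $p_x+\mathrm jp_y=e^{-\mathrm j\theta}(x+\mathrm jy)$, the observer of [1] is
$$\begin{aligned}\dot{\hat\theta}&=\hat\omega+\tfrac{l_1}\delta(\theta-\hat\theta),&\dot{\hat\omega}&=\tfrac{l_2}{\delta^2}(\theta-\hat\theta),\\ \dot{\hat p}_x&=\hat v+p_y\hat\omega+\tfrac{l_1}\delta(p_x-\hat p_x),&\dot{\hat v}&=\tfrac{l_2}{\delta^2}(p_x-\hat p_x).\end{aligned}\tag{2}$$
Define
$$u_c=(v_r\cos\tilde\theta+K_x\tilde x,\ \omega_r+v_rK_y\tilde y+K_\theta\sin\tilde\theta),\qquad e=u_c-\hat u,$$
and $\alpha=\partial_{u_r}u_c\,\dot u_r+\partial_{\tilde q}u_c\,\varphi(\tilde q,\hat u,u_r)$. The controller and the learning law for $W_i\in\mathbb R^{N\times2}$ are
$$\tau=M\alpha+h+K_ue+(\tilde x,\ \sin\tilde\theta/K_y),\qquad h=W^TS(\hat u),\tag{3}$$
$$\dot W_i=\Gamma\,F[S(\hat u_i)]\,e_i^T-\gamma W_i-\beta(LW)_i.\tag{4}$$
All gains are positive and $\gamma\ge0$. The scalar filter $F$ is stable, with $F(0)=1$ and no zeros on the imaginary axis.

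The law of [1] has $F=1$. As printed there, it uses the true velocity in $\dot u_c$, in the regressor and in the update. Since that velocity is not measured, we use $\hat u$ in all three places.

**Assumption 1.** The communication graph is connected and undirected, and $M_1\ne M_2$.

**Assumption 2.** The references are $x_{ri}+\mathrm jy_{ri}=e^{\mathrm j\omega_i^0t}\rho_i(\zeta(t))$, driven forwards. Here $\rho_i$ is smooth and complex valued, and $\omega_i^0\rho_i(0)\ne0$. The velocities $u_i^0=(|\omega_i^0\rho_i(0)|,\omega_i^0)$ of the underlying steady turns are distinct.

Each $u_{ri}$ is then a smooth function of $\zeta$, so $u_{ri}=u_i^0+r\operatorname{Re}(\mathbf u_ie^{\mathrm j\Omega t})+O(r^2)$ for some $\mathbf u_i\in\mathbb C^2$.

**Assumption 3.** For each $i$, the vectors $\operatorname{Re}\mathbf u_i$ and $\operatorname{Im}\mathbf u_i$ are linearly independent.

For example, the ellipse $((1+r)\cos\phi,(1-r)\sin\phi)$ satisfies Assumption 3 with timing $\phi=t+r\cos2t$. It fails it with $\phi=t$, the case of Section 4.

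We fix an arbitrary $\bar\Gamma>0$ and consider designs with
$$N>3n,\qquad\Gamma\|S(u_i^0)\|^2\le\bar\Gamma,\qquad\gamma=r^p.\tag{5}$$
Here $p>4$ is not an even integer, and $p=\infty$ means $\gamma=0$. The number of *trained directions* is
$$d=\min\{N,\ n(2\lfloor p/2\rfloor+1)\},\qquad\text{and we put }K=k(d)\ge2.$$
Lemma 5 justifies the name: excitation exceeds leakage in exactly $d$ directions of $\mathbb R^N$.

The rotating-frame position of the reference, $p_{rx}+\mathrm jp_{ry}$, is a smooth function of $\zeta$, and $p_x+\mathrm jp_y=e^{\mathrm j\tilde\theta}(p_{rx}+\mathrm jp_{ry})-(\tilde x+\mathrm j\tilde y)$. In the state $X=(\tilde q,u,\hat u,\dot{\hat u})$, each vehicle therefore obeys
$$\dot X_i=\Phi_i(X_i,\zeta)+B_0h_i,\tag{6}$$
with $\Phi_i$ smooth and $B_0$ constant and injective. At $r=0$ it has the equilibrium $X_i^0=(0,u_i^0,u_i^0,0)$, $h_i=H(u_i^0)$.

A **trained steady state** is a family, for $r\to0$, of $T$-periodic solutions of (4) and (6) with bounded weights, $X_i\to X_i^0$ and $e_i=o(r)$, uniformly in time. It is *unique* if any two such families agree for small $r$. Our problem is to find the values of $d$ for which it is stable.

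The *data* are $M$, $H$, $K_x$, $K_y$, $K_\theta$, $K_u$, $l_1$, $l_2$, $\bar\Gamma$, $\Omega$ and the pairs $(\omega_i^0,\rho_i)$.

## 3 Main results

In Sections 3.1 and 3.2, constants in estimates involving $\delta$ and $s$ depend only on the data. They are maxima of single-vehicle constants and have no other dependence on $n$.

### 3.1 Observer lag and the ideal motion

Put $a=l_1\delta/l_2$, $b=\delta^2/l_2$, $\varrho(s)=a+bs$ and $z=u-\hat u$. Since $\dot p_x=v+p_y\omega$, the observer (2) is equivalent to
$$z=P\,(a\dot{\hat u}+b\ddot{\hat u}),\qquad P=\begin{bmatrix}1&-p_y\\0&1\end{bmatrix}.\tag{7}$$
On a steady turn $p_y=-v^0/\omega^0$, and $P$ takes this value in all linearized formulas. Define
$$A=\begin{bmatrix}-K_x&\omega^0&0\\-\omega^0&0&v^0\\0&-v^0K_y&-K_\theta\end{bmatrix},\quad B=\begin{bmatrix}1&0\\0&0\\0&1\end{bmatrix},\quad C=\begin{bmatrix}K_x&0&0\\0&v^0K_y&K_\theta\end{bmatrix},$$
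$$R=(s-A)^{-1}B,\qquad\Pi=B^TVR,\qquad Y=Ms+H'-MCB+\Pi,$$
where $V=\operatorname{diag}(1,1,1/K_y)$ and $H'=H'(u^0)$. We have $\operatorname{He}(VA)=-\operatorname{diag}(K_x,0,K_\theta/K_y)$, and $(0,1,0)^T$ is not an eigenvector of $A$. Hence $A$ is Hurwitz and $\operatorname{He}\Pi\ge0$ on $\mathbb C_+$.

Linearization at $X^0$ gives
$$\tilde q=R(e-z),\qquad u_c=u_r+C\tilde q,\qquad z=s\varrho P\hat u,\qquad\alpha=su_c+CBz.$$
Eliminating variables, and using (3) for the second identity, we obtain
$$(I+s\varrho CRP)\hat u=u_r-(I-CR)e,\tag{8}$$
$$h-H'\hat u=-(Ms+K_u+\Pi)e+s\varrho YP\hat u.\tag{9}$$

The matrix $CBP$ is upper triangular with diagonal $k_1=K_x$, $k_2=K_\theta$. Thus $J=(I+\varrho CBP)^{-1}=O(1/(1+|\varrho|))$ on $\mathbb C_+$. Since $sCR=CB+CAR$,
$$I+s\varrho CRP=(I+\varrho CARPJ)J^{-1},\qquad\varrho CARPJ=O(\min\{\delta,1/|s|\}).\tag{10}$$
For small $\delta$ this matrix is invertible throughout $\mathbb C_+$. We record a consequence.

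**(Z)** A solution of the linearized kinematic and observer equations that is proportional to $e^{st}$, with $s\in\mathbb C_+$ and $u_r=e=0$, is zero.

**Lemma 2.** *Under Assumption 2 and for small $\delta$, equation (6) has a solution $X_i^\circ(\zeta(t))$, $h_i^\circ(\zeta(t))$ with $e_i\equiv0$. It is smooth in $\zeta$ and equals the equilibrium at $\zeta=0$.*

*Proof:* Set $\hat u=u_c$. Then $\dot{\hat u}=\alpha+\partial_{\tilde q}u_c\,\partial_u\varphi\,z$, and the coefficient of $z$ equals the invertible matrix $-CB$ at the equilibrium. So $z$ is a smooth function of $(\tilde q,\dot{\hat u},\zeta)$. The kinematics and (7) become a differential equation for $(\tilde q,\dot{\hat u})$, whose linearization is Hurwitz by (Z).

The implicit function theorem gives a unique small $T$-periodic solution, smooth in the initial value of $\zeta\in\mathbb R^2$. By uniqueness and time translation, it is a function of $\zeta(t)$. The torque equation then defines $h^\circ$. *Q.E.D.*

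We call this solution the *ideal motion*. By (8), the first-order amplitude of $\hat u^\circ$ is $\hat{\mathbf u}=(I+s\varrho CRP)^{-1}\mathbf u$ at $s=\mathrm j\Omega$. The motion is *open* if $\operatorname{Re}\hat{\mathbf u}$ and $\operatorname{Im}\hat{\mathbf u}$ are independent. In that case a real matrix $\Delta$ is defined by
$$\Delta\hat{\mathbf u}=s\varrho YP\hat{\mathbf u},\qquad s=\mathrm j\Omega.\tag{11}$$
By (9), a network that reproduces $h^\circ$ to first order has slope $H'+\Delta$ at $u^0$. Under Assumption 3 the motion is open for small $\delta$, and $\Delta=O(\delta)$.

By (T1), the $N\times d$ matrix $\mathcal B(r)$ with columns $r^{-k(m)}\langle\psi_mS(\hat u^\circ)\rangle$ has a limit $\mathcal B(0)$. Call the network **regular** if $\mathcal B(0)$ has rank $d$.

**Lemma 3.** *Suppose the ideal motions are open. For any width, almost every choice of $N$ centers is regular. So is every axis-parallel square lattice with at least $n(K+1)$ nodes per side.*

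*Proof:* The functional $\phi\mapsto\lim r^{-k(m)}\langle\psi_m\phi(\hat u^\circ)\rangle$ is a distribution supported at one point $u_i^0$. For $k\ge1$, the two functionals of level $k$ at $u_i^0$ have principal parts proportional to the real and imaginary parts of $(\hat{\mathbf u}_i\cdot\nabla)^k$. Openness makes these independent. As the points $u_i^0$ are distinct, all the functionals are independent.

A compactly supported distribution that annihilates every translate of a Gaussian has zero Fourier transform. Applied to a Gaussian, the first $d$ functionals therefore give independent real-analytic functions of its center. A $d\times d$ minor of $\mathcal B(0)$ is thus a nonzero analytic function of the centers, and it vanishes only on a null set.

A lattice as stated, with spacing $h_0$, spans a nonvanishing function times all polynomials of degree less than $n(K+1)$ in each of $e^{2h_0v/\sigma^2}$ and $e^{2h_0\omega/\sigma^2}$. Tensor-product Hermite interpolation realizes arbitrary $K$-jets at the $n$ points. *Q.E.D.*

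### 3.2 Frequency-domain analysis

Write $h=(H'+\Delta)\hat u+w$, where $w$ is the effect of a change in the weights. With $u_r=0$, equations (8) and (9) give $w=-Ze$, where
$$Z=Ms+K_u+\Pi+(s\varrho YP-\Delta)(I+s\varrho CRP)^{-1}(I-CR).\tag{12}$$
Let $S_i=S(u_i^0)$ and $\mathbf S=\operatorname{diag}(S_i)$. At $r=0$ the linearized law (4) gives $w=(\Lambda\otimes I_2)e$, with
$$\Lambda=\Gamma\,\mathbf S^T\big((s+\beta L)^{-1}\otimes I_N\big)\mathbf S.$$
On $\mathbb C_+\setminus\{0\}$ we have $\operatorname{He}\Lambda\ge0$ and $\|\Lambda\|\le\bar\Gamma/|s|$.

Put $\mathcal Z=\operatorname{diag}(Z_i)+\Lambda\otimes I_2$. By (8), (9) and (Z), the eigenvalues of this linearized loop in $\mathbb C_+\setminus\{0\}$ are exactly the zeros of $\det\mathcal Z$. We partition $\mathcal Z$ into its $v$ and $\omega$ channels, and define
$$\nu_\ell=\sqrt{\frac{K_u}{aM_\ell}},\qquad F_0(s)=\frac{1+K_x\varrho}{(1+s/\nu_0)\,\big(1+(s+K_x)\varrho\big)}.\tag{13}$$

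**Lemma 4.** *Under Assumptions 1–3 there are $c_0,\nu_0,\delta_0>0$, depending only on the data, such that the following hold for $\delta<\delta_0$.*

*(a) $\mathcal Z$ is invertible on $\mathbb C_+\setminus\{0\}$.*

*(b) If $\nu\ge\Omega$ and $|\nu-\nu_\ell|\ge c_0$ for $\ell=1,2$, then $\operatorname{He}(\Xi\mathcal Z(\mathrm j\nu))>0$ for a channel weighting $\Xi=\operatorname{diag}(\Xi_1,\Xi_2)$ with $\operatorname{sign}\Xi_\ell=\operatorname{sign}(\nu_\ell-\nu)$.*

*(c) For each $\nu\ge\Omega$, $\operatorname{He}(\Xi F_0\mathcal Z)(\mathrm j\nu)>0$ for a positive channel weighting $\Xi$.*

*Proof:* Put $\vartheta=|\varrho|/(1+|\varrho|)$ and $E=\varrho PJ$. The matrix $E$ is upper triangular and $O(\vartheta)$, with diagonal entries $E_\ell=\varrho/(1+k_\ell\varrho)$. For $s\in\mathbb C_+$ with $|s|\ge1$, equations (10) and (12) give
$$Z=Ms(I+sE)+K_u+O(f+\|\Delta\|),\qquad f=1/|s|+|s|\vartheta.\tag{14}$$
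Both $\Lambda$ and $\Delta=O(\delta)$ are $O(f)$.

The diagonal entries of $I+sE$ are $g_\ell=(1+(s+k_\ell)\varrho)/(1+k_\ell\varrho)$. Now $1+s\varrho$ is a fixed Hurwitz quadratic in $\delta s$, so $|1+s\varrho|\asymp1+|\delta s|^2\asymp1+|s\varrho|$. Also $\varrho=O(\delta(1+|\delta s|))$. Hence
$$|g_\ell|\asymp1+|s|\vartheta,\qquad(I+sE)^{-1}=O\big(1/(1+|s|\vartheta)\big).\tag{15}$$

*(a)* By (14) and (15), $\mathcal Z$ is invertible for $|s|\ge R_0$, with $R_0$ independent of $\delta$. This step needs only that $\Delta$ is bounded. On any bounded set, $Z=Ms+K_u+\Pi+O(\delta)$, so $\operatorname{He}\mathcal Z\ge K_u/2$ there for small $\delta$.

*(b)* For $s=\mathrm j\nu$ with $\nu\ge1$, equation (14) gives
$$\operatorname{He}\mathcal Z_{\ell\ell}=\pi_\ell+O(f),\qquad\mathcal Z_{21}=O(f),\qquad\mathcal Z_{12}=O(\nu f),$$
where
$$\pi_\ell=K_u-M_\ell\nu^2\operatorname{Re}E_\ell,\qquad\operatorname{Re}E_\ell=\frac{a+k_\ell|\varrho|^2}{|1+k_\ell\varrho|^2}\asymp\delta+\vartheta^2.$$
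By (1), it suffices that $\pi_\ell$ has the stated sign and that the ratios $f/|\pi_\ell|$ and $\nu f^2/|\pi_1\pi_2|$ are small. We consider three ranges.

First let $\nu\ge L_0\delta^{-1/2}$ with $L_0$ large. Then $-\pi_\ell\gtrsim\nu^2(\delta+\vartheta^2)$. We use
$$\delta+\vartheta^2\ge2\sqrt\delta\,\vartheta,\qquad(\delta+\vartheta^2)^2\ge2\delta^{3/2}\vartheta,\qquad\vartheta\le a+b\nu.$$
These show that the ratios are $O(1/L_0+\sqrt\delta)$. Fix $L_0$ accordingly.

Next let $c_0\le\nu\le L_0\delta^{-1/2}$. Here $\varrho=O(\delta)$, $f=O(1/\nu)$ and
$$\pi_\ell=K_u(1-\nu^2/\nu_\ell^2)+O(\delta).$$
Both numbers $|1-\nu^2/\nu_\ell^2|$ are at least $c_0/(2\nu)$. One of them is also bounded below by a positive constant, because $M_1\ne M_2$. The ratios are therefore $O(1/c_0)$. Fix $c_0$ large.

Finally, for $\nu\le c_0$ and small $\delta$, take $\Xi=I$ as in (a).

*(c)* On a bounded range of $\nu\ge\Omega$, as $\delta\to0$,
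$$|1+s/\nu_0|^2F_0\mathcal Z=(1-\mathrm j\nu/\nu_0)(\mathrm j\nu M+K_u+\Pi+\Lambda)+O(\delta).$$
The Hermitian part of the first term on the right is at least $K_u-(\sup_{\mathbb C_+}\|s\Pi\|+\bar\Gamma)/\nu_0$. Choose $\nu_0$ to make this at least $K_u/2$.

For large $\nu$, use $F_0=1/((1+s/\nu_0)g_1)$. Equations (14) and (15) give, uniformly in small $\delta$,
$$F_0\mathcal Z/\nu_0=M(I+sE)/g_1+O(1/\nu).$$
The leading matrix is bounded and upper triangular, with diagonal $M_1$, $M_2g_2/g_1$. Moreover,
$$\frac{g_2}{g_1}=\frac{1+k_1\varrho}{1+k_2\varrho}+O(1/\nu),\qquad\operatorname{Re}\frac{1+k_1\varrho}{1+k_2\varrho}\ge\min\{1,k_1/k_2\}.$$
So (1) holds with positive signs beyond a fixed frequency. Below that frequency, the first estimate applies for small $\delta$. *Q.E.D.*

### 3.3 Existence and uniqueness of the trained steady state

Now fix a small $\delta$, with open ideal motions, and a regular network. In this subsection all limits refer to $r\to0$, and constants may depend on everything else.

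The weights evolve on many time scales. We separate them by an orthogonal change of basis and a diagonal scaling, a device familiar from flat RBF interpolation [12].

Let $\varepsilon=r^K$ if $d=N$, and $\varepsilon=\sqrt\gamma$ if $d<N$. In the second case $d=n(2K+1)$ and $r^{K+1}\ll\varepsilon\ll r^K$. Let $D$ be diagonal, with $D_m=r^{k(m)}$ for $m\le d$ and $D_m=\varepsilon$ for $m>d$. Then
$$\varepsilon\le D_m,\qquad\varepsilon\le r^2,\qquad\gamma\le\varepsilon^2,\qquad\gamma D^{-2}\to I_{>d},$$
where $I_{>d}$ projects onto the indices above $d$.

Apply Gram–Schmidt to $\mathcal B(r)$ and complete the result to an orthogonal matrix $U$. Its first $d$ columns converge. Put $\phi_m=U_m^TS$ and $\tilde S=D^{-1}U^TS$.

The function $\phi_m(\hat u^\circ)$ is orthogonal to $\psi_{m'}$ whenever $m'<m$ and $m'\le d$. By (T1) and (T2),
$$\tilde S(\hat u^\circ)\to\Psi\quad\text{uniformly}.\tag{16}$$
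Here $\Psi_m$ is a pure harmonic of level $k(m)$ for $m\le d$, and $\Psi_m=0$ for $m>d$. Regularity and triangularity make $\Psi_1,\dots,\Psi_d$ independent.

For $m>3n$, the first harmonic of $\phi_m(\hat u_i^\circ)$ vanishes. Openness then gives $\nabla\phi_m(u_i^0)=O(r)$. For $m\le3n$ we have $\varepsilon/D_m\le r$. Hence, within distance $O(r)$ of the points $u_i^0$,
$$\nabla\phi_m=O(r)\ \ (m>3n),\qquad\varepsilon\nabla\tilde S=O(r).\tag{17}$$

For $1\le k\le K$, consider coefficients $c_m\in\mathbb R^2$ with $k(m)=k$ and $m\le d$. Let $\mathcal I_kc\in\mathbb C^{2n}$ be the complex amplitude of $\sum c_m\Psi_m$. This real-linear map is injective, and it is onto if the level is *full*, meaning $n(2k+1)\le d$. Define the real matrix $Q_k$ by
$$c'\cdot Q_kc=\frac\Gamma{2n}\operatorname{Re}\big[(F\mathcal I_kc')^*\mathcal Z^{-1}\mathcal I_kc\big],\qquad s=\mathrm jk\Omega.$$
For a full level, $Q_k$ is invertible. Taking $c'=\Xi c$ shows that, for any level,
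$$\operatorname{He}(\Xi F\mathcal Z)(\mathrm jk\Omega)>0\ \Longrightarrow\ \operatorname{He}(\Xi Q_k)>0.\tag{18}$$

**Lemma 5.** *In this setting, let Assumptions 1 and 2 and (5) hold. Suppose that $\mathcal Z(\mathrm jk\Omega)$ is invertible for all $k\ge1$, and that $Q_K$ is invertible. Then there is a unique trained steady state, and for small $r$:*

*(a) $X-X^\circ=O(\varepsilon)$, and exactly $d$ eigenvalues of $\Gamma\langle S(\hat u)S(\hat u)^T\rangle$ exceed $\gamma$.*

*(b) $W_i^TS'(\hat u_i)\to H_i'+\Delta_i$, and the variational equation converges to the linearized loop of Section 3.2.*

*(c) The Floquet exponents in a fixed disc about $0$ are the zeros of*
$$\det\big(\lambda\bar D^{-2}+\mathcal Q_r(\lambda)\big),\qquad\bar D=\operatorname{diag}(D_m)_{m>n}\otimes I_2.\tag{19}$$
*Here $\mathcal Q_r$ is holomorphic and converges uniformly on the disc. The limit at $\lambda=0$ is $\mathcal Q=\operatorname{diag}(Q_1,\dots,Q_K,I)$, the last block belonging to the indices $m>d$.*

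*Proof:* **Scaling.** Let $W^\circ(r)$ be the least-norm solution of
$$\langle\psi_m(W^TS(\hat u^\circ)-h^\circ)\rangle=0,\qquad m\le d.$$
It converges, by regularity and (T1). By (T2), the residual $W^{\circ T}S(\hat u^\circ)-h^\circ$ is $O(r^{k(d+1)})=O(\varepsilon)$. The conditions of levels $0$ and $1$ give $W^{\circ T}S_i\to H(u_i^0)$ and $W^{\circ T}S'(u_i^0)\to H_i'+\Delta_i$.

Substitute
$$X_i=X_i^\circ+\varepsilon\xi_i,\qquad W_i=W^\circ+\varepsilon UD^{-1}c+\varepsilon\eta_i.$$
Here $c\in\mathbb R^{N\times2}$ is constant, $\xi$ and $\eta$ are $T$-periodic and $C^1$, and $\langle\eta\rangle=0$. The network output becomes
$$h_i=W^{\circ T}S(\hat u_i)+\varepsilon c^T\tilde S(\hat u_i)+\varepsilon\eta_i^TS(\hat u_i).$$

Divide (6) and the zero-mean part of (4) by $\varepsilon$. Multiply the mean of (4) by $\varepsilon^{-1}D^{-1}U^T$, which gives
$$\gamma\varepsilon^{-1}D^{-1}U^TW^\circ+\gamma D^{-2}c-\Gamma\big\langle F[\tilde S(\hat u)]\,e^T/\varepsilon\big\rangle=0.$$
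Write the three equations as $\mathcal F_r(\xi,\eta,c)=0$, with the sup norm on the range. Then $\mathcal F_r(0)$ is bounded. By (16) and (17), the derivative of $\mathcal F_r$ converges in norm, uniformly on bounded sets, to
$$\mathcal L(\xi,\eta,c)=\begin{bmatrix}\dot\xi_i-\mathcal A_i\xi_i-B_0\big(\eta_i^TS_i+(c^T\Psi)_i\big)\\ \dot\eta_i+\beta(L\eta)_i-\Gamma\big(S_i\mathsf e_i^T-\langle S(u^0)\mathsf e^T\rangle\big)\\ I_{>d}\,c-\Gamma\langle F[\Psi]\mathsf e^T\rangle\end{bmatrix}.$$
Here $\mathsf e_i$ is the linearization of $e_i$ applied to $\xi_i$, and $\mathcal A_i$ is the vehicle Jacobian with network slope $H_i'+\Delta_i$.

**Existence.** The operator $\mathcal L$ splits over harmonics. Consider its diagonal block for the variables $(\xi,\eta,c_1,\dots,c_n)$, and a kernel element of that block.

- At harmonic $0$, the third equation forces $\mathsf e=0$, since $\Psi_1,\dots,\Psi_n$ span level $0$. Then $\xi=0$ by (Z), $\eta=0$ by connectivity, and finally $c_1=\dots=c_n=0$.
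- At harmonic $k\ge1$, we have $\mathcal Z(\mathrm jk\Omega)\mathsf e=0$. So $\mathsf e$, $\xi$ and $\eta$ vanish.

The block is a compact perturbation of an isomorphism, so it is invertible. A forcing $c^T\Psi$ of level $k\ge1$ produces the error amplitude $-\mathcal Z^{-1}\mathcal I_kc$. Hence the Schur complement of the block is $\mathcal Q$, and $\mathcal L$ is invertible.

On any sufficiently large ball, $\mathrm{id}-\mathcal L^{-1}\mathcal F_r$ is therefore a contraction for small $r$. Its fixed point has bounded weights and $e=O(\varepsilon)=o(r)$, so it is a trained steady state.

**Properties (a)–(c).** By (16) and (17), $\tilde S(\hat u)\to\Psi$. The matrix $\Gamma\langle SS^T\rangle-\gamma$ is congruent to $\Gamma\langle\tilde S\tilde S^T\rangle-\gamma D^{-2}$, which tends to $\Gamma\langle\Psi\Psi^T\rangle-I_{>d}$. This proves (a). Part (b) follows from (17).

A Floquet solution is $e^{\lambda t}$ times a periodic function. Inserting it adds $(\lambda\xi,\lambda\eta,\lambda D^{-2}c)$ to the derivative of $\mathcal F_r$. It also shifts the argument of $F$ in the terms that differentiate the regressor, and those terms tend to zero by (17). For small $\lambda$ the block above remains invertible. Its Schur complement gives (19).

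**Uniqueness.** It suffices to show that $(\xi,\eta,c)$ is bounded for every trained steady state. Let $\varsigma=\|X-X^\circ\|_\infty$, so that $e=O(\varsigma)$. Write $W_i=W^\circ+Uw+\tilde W_i$, with $w$ constant and bounded and $\langle\tilde W\rangle=0$. On zero-mean families, $\partial_t+\gamma+\beta L$ has a uniformly bounded inverse. Hence $\tilde W=O(\varsigma)$ in $C^1$.

We first show $\varsigma=o(r)$. Suppose $\varsigma\gtrsim r$ along a sequence. Then the oscillation of $h_i-h_i^\circ$ is $O(\varsigma)$, and so is its time average, by (6). Thus $(X-X^\circ)/\varsigma$ is bounded in $C^1$. A subsequence converges uniformly to a nonzero periodic solution of the linearized kinematic and observer equations with zero error. This contradicts (Z).

Next put $\varsigma'=\max\{\varsigma,\varepsilon\}$. Pass to a subsequence on which $\varsigma'/\varepsilon$ and every $\varsigma'/D_m$ converge in $[0,\infty]$. Let $d'\ge3n$ count the indices $m\le d$ for which $\varsigma'/D_m$ has a finite limit. By (16) and (17),
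$$\phi_m(\hat u)/D_m\to\Psi_m\ \ (m\le d'),\qquad\phi_m(\hat u)=o(\varsigma')\ \ (m>d').$$
Testing (6) against $\Psi_m$ and integrating by parts gives $\langle\Psi_m(h-h^\circ)\rangle=O(\varsigma')$. By independence of the $\Psi_m$, the rows $D_mw_m/\varsigma'$ with $m\le d'$ are bounded. Hence $(X-X^\circ)/\varsigma'$ is bounded in $C^1$.

If $\varsigma'/\varepsilon$ is bounded, then $d'=d$ and this is the required bound. Otherwise $\varsigma'=\varsigma\gg\varepsilon$, the first $d'$ indices form full levels, and the residual and leakage terms vanish at scale $\varsigma$. A subsequence then converges to a nonzero kernel element of $\mathcal L$ truncated to $m\le d'$. That operator is invertible because its levels are full, a contradiction. *Q.E.D.*

### 3.4 The learning capacity of the group

Let $\nu_*=\min\{\nu_1,\nu_2\}$ and $\nu^*=\max\{\nu_1,\nu_2\}$. Put
$$N_*=\frac{2n\nu_*}\Omega=\frac{2n}\Omega\sqrt{\frac{K_ul_2}{l_1M_{\max}\delta}},\qquad N^*=\frac{2n\nu^*}\Omega.$$

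**Theorem 1.** *Let Assumptions 1–3 hold and let $F=1$. There are $\delta_0,C_0>0$, depending only on the data, with the following property. Fix $\delta<\delta_0$, any $\beta>0$, and any design (5) with a regular network. Then, for all sufficiently small $r$:*

*i) If $d\le N_*-C_0n$, the trained steady state exists, is unique and is locally exponentially stable.*

*ii) If $d\ge N_*+C_0n$, and either $d$ is an odd multiple of $n$ or $|d-N^*|\ge C_0n$, the trained steady state exists, is unique and is unstable. It has a Floquet exponent with positive real part of exact order $r^{2k}$, where $k=\nu_*/\Omega+O(1)$.*

*Proof:* Take $C_0=5+2c_0/\Omega$. Since $|d-2nK|\le n$, the inequality $|d-2n\nu_\ell/\Omega|\ge C_0n$ implies $|K\Omega-\nu_\ell|\ge c_0+2\Omega$.

In both cases $Q_K$ is invertible, either because its level is full or by Lemma 4(b), (18) and Lemma 1. Together with Lemma 4(a), this verifies the hypotheses of Lemma 5.

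*i)* By Lemmas 4(a) and 5(b), any Floquet multipliers of modulus at least one tend to $1$ as $r\to0$. It remains to exclude zeros $\lambda\to0$ of (19) in $\mathbb C_+$.

Every $k\le K$ has $k\Omega\le\nu_*-c_0$. Lemma 4(b) and (18), applied level by level, give a positive diagonal matrix $\bar\Xi$ with $\operatorname{He}(\bar\Xi\mathcal Q)>0$. For small $r$ and $\lambda$, a null vector $c$ of the matrix in (19) then satisfies
$$\operatorname{Re}\lambda\;c^*\bar\Xi\bar D^{-2}c=-\operatorname{Re}\,c^*\bar\Xi\mathcal Q_r(\lambda)c<0.$$
So all multipliers lie inside the unit circle.

*ii)* Let $k$ be the least integer with $k\Omega\ge\nu_*+c_0$. Then $k<K$, and $k\Omega<\nu^*-c_0$ for small $\delta$. The weighting in Lemma 4(b) has one negative channel. By (18) and Lemma 1, $Q_k$ has an eigenvalue $-\lambda_1$ with $\operatorname{Re}\lambda_1>0$.

Put $\lambda=r^{2k}\lambda'$ in (19), and multiply every row with $D_m=o(r^k)$ by $D_m^2r^{-2k}$. The determinant converges locally uniformly to a power of $\lambda'$ times
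$$\det(\lambda'+Q_k)\prod_{k'<k}\det Q_{k'}.$$
The product is nonzero because those levels are full. Hurwitz's theorem gives an exponent $r^{2k}(\lambda_1+o(1))$. *Q.E.D.*

**Remark 1.** If $\gamma=0$, then $d=N$ and $\langle SS^T\rangle$ is positive definite. In case ii) the whole network thus satisfies the cooperative PE condition of [3], yet learning is unstable. The square root arises because the observer turns the inertial term $Ms$ into approximately $Ms(1+as)$. Its real part $-aM\nu^2$ cancels the damping $K_u$ far below the observer bandwidth $1/\delta$.

**Remark 2.** The instability is very slow, and enough leakage removes it by reducing $d$. The condition involving $N^*$ is used only to make $Q_K$ invertible, and it holds automatically when $d<N$.

### 3.5 Learning with a filtered regressor

The filter $F_0$ in (13) is of third order and uses no new measurement.

**Theorem 2.** *Let Assumptions 1–3 hold. There are $\nu_0,\delta_0>0$, depending only on the data, with the following property for $F=F_0$. Fix $\delta<\delta_0$, any $\beta>0$, and any design (5) with a regular network, with no upper bound on $N$ or $d$. Then, for all sufficiently small $r$, the trained steady state exists, is unique and is locally exponentially stable.*

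*Proof:* Lemma 4(c) and (18) give a positive weighting with $\operatorname{He}(\Xi Q_k)>0$ at every level. In particular $Q_K$ is invertible, so Lemma 5 applies by Lemma 4(a). At $r=0$ the filter states are stable and do not feed back into the linearized loop, since they multiply $e=0$. The proof of Theorem 1 i) now applies unchanged. *Q.E.D.*

## 4 Case study: a degenerate ellipse

Take $n=1$, $F=1$ and the values used in [1]:
$$M=\operatorname{diag}(2,\,0.2),\qquad K_x=K_y=K_\theta=l_1=l_2=1,\qquad K_u=2.$$
We set the center-of-mass offset, which is not specified there, to zero. Then $H=(0.2v+0.1v^2,\ 0.04\omega+0.02\omega^2)$. Consider
$$x_r=\tfrac32(1+r)\cos t,\qquad y_r=\tfrac32(1-r)\sin t.$$
At $r=1/3$ this is the second reference of [1], but our result concerns small $r$ only.

Here $\Omega=2$, $u^0=(3/2,1)$, and $\mathbf u=(-3/2,2)$ is real, so Assumption 3 fails. The reference velocity runs back and forth along an arc. The observer opens this arc into a loop of width of order $\delta r$, and the network fits an error of the same order across it.

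The *experience-based controller* of [1] is (3) with $W$ frozen at its time average $\bar W$ in the trained steady state.

**Theorem 3.** *For these data and any $\bar\Gamma$, there are $\lambda_0,\delta_0>0$ with the following property. Fix $\delta<\delta_0$ and a regular network, in a design (5) with $d$ odd. For all but finitely many admissible $\Gamma$, and all sufficiently small $r$:*

*i) The trained steady state exists, is unique, and has a Floquet exponent with real part greater than $\lambda_0$.*

*ii) The experience-based loop has a $T$-periodic solution tending to $X^0$, which also has such an exponent.*

*iii) As $r\to0$, the slope error $\bar W^TS'(u^0)-H'(u^0)$ tends to $\Delta_0+O(\delta)$, where*
$$\Delta_0=\frac1{1056}\begin{bmatrix}1651.5\\-458.8\end{bmatrix}\begin{bmatrix}4&3\end{bmatrix}.$$

*Proof:* **The slope.** At $s=2\mathrm j$ we have $P\mathbf u=(3/2,2)$. Solving $(s-A)q=BP\mathbf u$ gives $\operatorname{Re}q=(-9,-180,634)/730$. With $H'=\operatorname{diag}(0.5,0.08)$,
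$$\operatorname{Re}Cq=\frac{(-9,\ 364)}{730},\qquad\operatorname{Re}YP\mathbf u=\frac{(-1651.5,\ 458.8)}{730}.$$
Now $\hat{\mathbf u}=\mathbf u-2\mathrm ja\,Cq+O(\delta^2)$, and $\operatorname{Re}Cq$ is not parallel to $\mathbf u$. So the ideal motion is open for small $\delta>0$.

Take the real part of (11), and its imaginary part divided by $2a$. They give $\Delta=\Delta_0+O(\delta)$, where
$$\Delta_0\mathbf u=0,\qquad\Delta_0\operatorname{Re}Cq=-\operatorname{Re}YP\mathbf u.$$
The solution is the stated matrix.

**Existence.** Here $\Lambda=\kappa/s$, with $\kappa=\Gamma\|S(u^0)\|^2\le\bar\Gamma$. Since $\Delta$ is bounded, the proof of Lemma 4(a) shows that $\mathcal Z$ is invertible for $s\in\mathbb C_+$ with $|s|\ge R_0$. Each of the finitely many remaining harmonics excludes at most two values of $\kappa$. Level $K$ is full because $d$ is odd. Lemma 5 now gives existence, uniqueness and iii).

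**The limiting polynomial.** As $\delta\to0$, $Z$ converges locally uniformly on $\mathbb C_+$ to
$$Z_0=Ms+2+\Pi-\Delta_0(I-CR).$$
We claim that for every $\kappa\ge0$ the polynomial
$$\mathcal P(s)=(s+1)(s^2+s+\tfrac{13}4)\det(sZ_0+\kappa)$$
has a zero with positive real part. The value $\kappa=0$ corresponds to frozen weights.

Write $\Delta_0=(\chi_1,\chi_2)^T(4,3)$. In the variables $(\tilde y,\tilde\theta)$, the linearized kinematics at $\delta=0$ give
$$\tilde x=\tfrac32\tilde\theta-s\tilde y,\qquad4v+3\omega=4(1+s^2)\tilde y-9s\tilde\theta,$$
$$e_1=-(s^2+s+1)\tilde y+\tfrac32(s+1)\tilde\theta,\qquad e_2=\tfrac32\tilde y+(s+1)\tilde\theta.$$
Also $Z_0e=(Ms+2)e+(\tilde x,\tilde\theta)+\Delta_0u$. With $G_\ell=M_\ell s^2+2s+\kappa$, expansion of the determinant yields
$$\begin{aligned}\mathcal P={}&G_1G_2(s+1)(s^2+s+\tfrac{13}4)+sG_1\big[s^2+s+1-3\chi_2(s^3+s^2+s-2)\big]\\&+sG_2\big[s^2+s+\tfrac94-\chi_1(4s^3+4s^2+\tfrac{35}2s+4)\big]\\&+s^2\big[s-4\chi_1(1+s^2)+3\chi_2(2-s^2)\big].\end{aligned}$$
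The leading term is $0.4s^7$. The coefficients of the even powers, with each constant correct to within $10^{-3}$, are
$$\mathcal P_6=6.556,\quad\mathcal P_4=16.476+3.448\kappa,\quad\mathcal P_2=-7.088+0.085\kappa+2\kappa^2,\quad\mathcal P_0=3.25\kappa^2.$$
The coefficients of $\kappa^2$ are exact.

Suppose no zero has positive real part. Then all coefficients are nonnegative. By the Hermite–Biehler theorem [13] and a limit, the even part has only real zeros as a cubic in $s^2$. Newton's inequalities then require
$$\mathcal P_4^2\ge3\mathcal P_6\mathcal P_2,\qquad\mathcal P_2^2\ge3\mathcal P_4\mathcal P_0.$$

- If $\kappa\ge10$, then $\mathcal P_4\le5.1\kappa$ and $\mathcal P_2\ge1.9\kappa^2$. The first inequality fails.
- If $\kappa\le10$, then $0\le\mathcal P_2<2\kappa^2$ and $\mathcal P_4\ge5\kappa$. Hence $\mathcal P_2^2<40\kappa^3\le3\mathcal P_4\mathcal P_0$, and the second fails.

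This proves the claim.

**Instability.** By Hurwitz's theorem and compactness of $[0,\bar\Gamma]$, there is $\lambda_0>0$ such that $\det(sZ+\kappa)$ has a zero with real part greater than $\lambda_0$, for all small $\delta$ and all $\kappa\in[0,\bar\Gamma]$. Lemma 5(b) and continuity of the multipliers give i).

At $\kappa=0$, the even part of $\mathcal P/s^2$ is negative at $s=0$ and positive at $s=2\mathrm jk$ for $k\ge1$. Together with invertibility for $|s|\ge R_0$, this shows that $Z(2\mathrm jk)$ is invertible for all $k\ge0$ when $\delta$ is small. The weight $\bar W$ is bounded, and its network value and slope at $u^0$ tend to $H(u^0)$ and $H'+\Delta$. The contraction principle therefore gives a periodic solution of the frozen loop tending to $X^0$. The zero found for $\kappa=0$ gives ii). *Q.E.D.*

By Lemma 3, the $5\times5$ lattice of [1] is regular here whenever $p<10$.

## 5 Conclusion

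Near distinct steady turns with a small nondegenerate ripple, the observer limits the law of [1] to $N_*+O(n)$ stably trained weight directions. To leading order, doubling the number of vehicles has the same effect as quadrupling the observer gain. A regressor filter removes this limit. On a degenerate ellipse the observer can do more harm: it leaves a slope error and an instability rate that persist as its gain grows.

In every theorem, the admissible ripple amplitude depends on the network and on $\delta$. The results therefore do not decide the behavior of the large-amplitude simulations in [1]. The capacity at a fixed large amplitude, and for vehicles with different ripple frequencies, remains open.
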